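# Limits of Bandit Feature Selection Beyond Strong Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling and its top-two variant recover the true features under strong identifiability, which places each feature's mean reward on the correct side of 1/2 in every subset. We study how far this assumption can be relaxed. If noise features are controlled only on subsets containing the true set, top-two sampling at its default parameter can fail almost surely, even in a Gaussian model with two features. If true features are controlled only on such subsets, recovery becomes undecidable. Specifically, take uniform priors and any rational exploration probability $\delta\in[0,1)$. No algorithm that reads the finite table of mean rewards can distinguish a recovery probability of at least 0.99 from one of at most 0.01, and the recovery time has no computable bound in the number of features. This holds even if noise is never rewarded and the true set is the only stable set. For ordinary Thompson sampling, we realize the hard instances by population permutation importance in regression models with uncorrelated but dependent features.

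## 1 Introduction

Consider the data generating process (DGP)

$$y=f(\mathbf x_{S^*})+\epsilon,\qquad E[\epsilon\mid\mathbf x]=0,$$

where $S^*$ is an unknown subset of $K$ features. A bandit selector keeps one Beta distribution per feature. In each round it samples a subset, fits a learner to that subset, and rewards the features that appear important. A feature's reward therefore depends on which other features were sampled.

Wu [n.d.] proposes a top-two selector of this kind with permutation importance rewards. He proves its consistency under the strong identifiability assumption of Liu and Rockova [2021]. He observes that redundancy and interaction can violate the assumption, and asks for consistency conditions stated in terms of the DGP and the learner. We prove three results that limit the possible answers.

1. **Noise features.** Top-two sampling ends up evaluating rejected features in isolation. One marginally predictive noise feature can therefore destroy consistency (Proposition 3.1).
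2. **True features.** If true features may go unrewarded on incomplete subsets, both algorithms can simulate any two-counter machine from their usual uniform priors. With probability at least 0.99, they recover $S^*$ exactly when the machine halts (Theorem 4.1).
3. **Permutation importance.** Nearly arbitrary binary reward tables arise from population permutation importance (Proposition 5.1). For ordinary Thompson sampling, recovery is thus undecidable from an exact description of the DGP.

Further sufficient conditions may well exist. The second and third results show that no decidable condition can be both sufficient and necessary for recovery with high probability.

### 1.1 Related work

Top-two sampling is due to Russo [2016]. Qin and You [2023] analyze extensions to thresholding problems in which each arm has a fixed reward distribution. For subset-dependent rewards, the guarantees of Liu and Rockova [2021] and Wu [n.d.] assume a uniform margin around 1/2, as does the recent guarantee of Le and Lin [2026].

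The closest undecidability result known to us is that of Andrade et al. [2022]. They prove that reachability is undecidable for deterministic, continuous-time replicator dynamics started at an encoded point. Our process is random and runs in discrete time. It observes only the features it plays, and its starting point is fixed.

We borrow the idea of computing with piecewise constant velocities from Asarin et al. [1995], and the use of counter machines in stability problems from Gamarnik [2002] and Gamarnik and Katz [2010]. Our regression models exploit the extrapolation effect of permutation importance described by Hooker et al. [2021]. They are in the spirit of the examples of Cover and Van Campenhout [1977] on orderings of feature subsets.

### 1.2 Outline

Section 2 defines the model. Sections 3 and 4 relax the two halves of strong identifiability. Section 5 treats permutation importance, and Section 6 discusses the scope of the results. The longer proofs are in the Appendix.

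## 2 Bandits with Subset-Dependent Rewards

### 2.1 Set-up and notations

A *table* specifies $p_k(S)\in[0,1]$ for all $k\in S\subseteq[K]$. Playing $S$ gives each $k\in S$ an independent Bernoulli reward with mean $p_k(S)$. All priors are $\mathrm{Beta}(1,1)$.

After round $t$, let $N_k(t)$ be the number of plays of $k$, and let $D_k(t)$ be its successes minus its failures. Let $q_k(t)$ be the mass that its posterior puts on $[1/2,1]$. Write

$$\Pi_t(S)=\prod_{k\in S}q_k(t)\prod_{k\notin S}(1-q_k(t)),\qquad \hat S_t=\{k:D_k(t)>0\}.$$

Round $t+1$ draws $S\sim\Pi_t$ and then proceeds as follows.

- With probability $1-\delta$ it is a *leader round* and plays $S_{t+1}=S$.
- With probability $\delta$ it is a *challenger round*. It draws $S'\sim\Pi_t$ and plays $S_{t+1}=S\triangle S'$.

Ordinary Thompson sampling is the case $\delta=0$, and Wu's default is $\delta=1/2$. His Algorithm 3 redraws $S'$ until $S'\ne S$, whereas his Appendix C analyzes a single draw. We cover both versions. *Recovery* is the event $\Pi_t(S^*)\to1$.

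Let $f_S=E[y\mid\mathbf x_S]$, extended by zero outside the support. Let $\tilde{\mathbf x}$ be $\mathbf x$ with coordinate $k$ replaced by an independent copy. Population permutation importance is the resulting drop in $R^2$:

$$\mathrm{PI}_k(S)=\frac{E(y-f_S(\tilde{\mathbf x}))^2-E(y-f_S(\mathbf x))^2}{\operatorname{Var}y}=\frac{E(f_S(\tilde{\mathbf x})-f_S(\mathbf x))^2}{\operatorname{Var}y}.\tag{1}$$

A threshold $\nu$ gives the table $p_k(S)=\mathbf 1\{\mathrm{PI}_k(S)\ge\nu\}$.

### 2.2 Identifiability

Strong identifiability asks for an $\alpha>0$ such that, for all $S\ni k$,

$$p_k(S^*)\ge p_k(S)>\tfrac12+\alpha\quad(k\in S^*),\qquad p_k(S)<\tfrac12-\alpha\quad(k\notin S^*).$$

For any $k$ and $S$, put $v_k(S)=2p_k(S\cup\{k\})-1$. Call $S$ *stable* if $v_k(S)\ge0$ for all $k\in S$ and $v_k(S)\le0$ for all $k\notin S$.

**Assumption 1 (Weak identifiability)**

- *If $k\notin S^*$, then $p_k(S)=0$ for every $S\ni k$.*
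- *If $k\in S^*$, then $p_k(S)=1$ for every $S\supseteq S^*$.*
- *The only stable set is $S^*$.*

This keeps every inequality of strong identifiability except the lower bound for true features on sets $S\not\supseteq S^*$. Under Assumption 1, $S^*$ uniquely maximizes $\sum_{k\in S}(p_k(S)-1/2)$. A single fit on all $K$ features reveals $S^*$, so stability selection succeeds immediately.

## 3 Relaxing the Condition on Noise Features

**Proposition 3.1 (Singleton rewards constrain top-two sampling)** *Take any table and $0<\delta<1$. Suppose that recovery has positive probability, and let $k\notin S^*$. With redrawing, $p_k(\{k\})\le1/2$. Without redrawing,*

$$\frac{(1-\delta)\,p_k(S^*\cup\{k\})+2\delta\,p_k(\{k\})}{1+\delta}\le\frac12 .$$

Proof: See Appendix A. □

For example, let $y=x_1+\epsilon$, where $(x_1,x_2)$ is standard bivariate normal with correlation $\varrho\in[0.23,1)$, and $\epsilon\sim N(0,1)$ is independent of it. Feature 1 always has importance 1. Feature 2 has importance $\varrho^2$ alone and importance 0 alongside feature 1. Take $\nu=0.05$.

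Top-two sampling then has recovery probability zero for every $\delta\in(0,1)$ with redrawing, and for every $\delta\in(1/3,1)$ without it. Ordinary Thompson sampling recovers $\{1\}$ almost surely. Indeed, by Lemma B.1 it eventually plays feature 1 in every round, and from then on feature 2 is never rewarded.

## 4 Relaxing the Condition on True Features

A *two-counter machine* is a finite program acting on counters $c_1,c_2$, both initially zero. It has one halting instruction. Every other instruction has one of two forms:

- add 1 to $c_i$ and go to $I'$;
- if $c_i=0$, go to $I'$, and otherwise subtract 1 from $c_i$ and go to $I''$.

Whether such a machine halts is undecidable [Minsky, 1967].

**Theorem 4.1 (Bandit selection simulates counter machines)** *Fix a rational $\delta\in[0,1)$ and either version of the algorithm. From any two-counter machine one can compute $K$, $S^*$ and a table satisfying Assumption 1 such that the following holds with probability at least 0.99.*

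1. *If the machine halts after $m$ steps, then $\Pi_t(S^*)\to1$, but $\hat S_t\ne S^*$ for some $t\ge2^m$.*
2. *If the machine never halts, then $\Pi_t(S^*)\to0$ and $\hat S_t$ changes infinitely often.*

*The entries of the table lie in $\{0,\frac12,1\}$, and in $\{0,1\}$ when $\delta=0$.*

Proof: See Appendix C. □

**Corollary 4.1 (Undecidability and uncomputable recovery time)** *Fix $\delta$ and the version as above, and consider tables with these entries that satisfy Assumption 1.*

1. *No algorithm accepts every table with recovery probability at least 0.99 and rejects every table with recovery probability at most 0.01.*
2. *No computable function $T$ satisfies $P(\hat S_t=S^*\text{ for all }t\ge T(K))\ge1/2$ on every table with recovery probability at least 0.99.*

Proof: An algorithm as in part 1 would decide halting. A function as in part 2 would give $2^m<T(K)$ for every machine that halts after $m$ steps, which would also decide halting. □

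The main tool describes the algorithm in new coordinates. Let $\Phi$ be the standard normal distribution function, and define

$$G(z)=\int_0^z\frac{du}{\Phi(u)},\qquad \psi_k=\sqrt{N_k}\;G\!\left(\frac{D_k}{\sqrt{N_k}}\right),\qquad U_k(t)=\sum_{\text{leader rounds }s\le t}v_k(S_s).$$

The sum $U_k$ includes rounds in which $k$ was not played, so the algorithm does not observe it. Nevertheless, the posterior tracks it through $\psi_k$. Put $\Lambda(t)=1/(1-\max_S\Pi_t(S))$ if $\delta>0$ and redrawing is used, and put $\Lambda(t)=1$ otherwise.

**Proposition 4.1 (The posterior tracks counterfactual rewards)** *Take any table, $\delta<1$, feature $k$ and time $t_0$. Let $\rho_k$ be the first $t\ge t_0$ with $N_k(t)<t^{0.95}$ or $\Lambda(t)>t^{0.01}$. Outside an event of probability at most $Ct_0^{-0.05}$, with $C$ absolute, the following holds. If $|\psi_k(t_0)-U_k(t_0)|\le t_0^{0.7}$, and $p_k(S_t)=1/2$ whenever $k$ is played in a challenger round after $t_0$, then*

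$$|\psi_k(t)-U_k(t)|\le t^{0.8}\qquad(t_0\le t\le\rho_k).$$

Proof: See Appendix B. □

A play of $k$ changes $\psi_k$ by about $\pm1/q_k$, so $\psi_k$ acts as an inverse-probability-weighted estimate of $U_k$. In this regime the features behave like players using fictitious play: each is included when its cumulative counterfactual reward is positive.

Our construction stores each counter in the ratio of two negative values of $U$. These values grow geometrically, which makes the relative sampling errors summable over an infinite computation.

## 5 Permutation Importance Rewards

**Proposition 5.1 (Realizing a table)** *Let $p$ be a binary table such that $p_k(S)=\mathbf 1\{k\in S^*\}$ whenever $S\supseteq S^*$. Suppose that some $o\in S^*$ is always rewarded, and that nothing is rewarded on sets omitting $o$. Then one can compute a finitely supported DGP, with rational values and probabilities, such that:*

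1. *$y=f(\mathbf x_{S^*})+\epsilon$ with $\epsilon$ centered and independent of $\mathbf x$, and $S^*$ is the smallest set allowing such a representation;*
2. *the features are pairwise uncorrelated;*
3. *$\mathrm{PI}_k(S)<0.01$ if $p_k(S)=0$, and $\mathrm{PI}_k(S)>0.9$ if $p_k(S)=1$.*

Proof: See Appendix D. □

The tables constructed for $\delta=0$ satisfy these hypotheses, which gives the following.

**Corollary 5.1 (No decidable characterization by the DGP)** *Fix $\nu\in[0.01,0.9]$, and run ordinary Thompson sampling with rewards $\mathbf 1\{\mathrm{PI}_k(S)\ge\nu\}$. No algorithm, given a finitely supported rational DGP with uncorrelated features, distinguishes recovery probability at least 0.99 from recovery probability at most 0.01.*

The inequalities in Proposition 5.1 are strict. Sufficiently small changes to the probabilities and to $f$, on the same support, therefore leave the table and the law of the bandit process unchanged.

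## 6 Discussion

The two halves of strong identifiability play different roles. Top-two sampling needs some control of noise features on singletons, where omitted variable bias can be severe. Dropping control of true features permits arbitrary computation. In the latter case the difficulty comes entirely from the search procedure, because one fit on all features gives the answer.

These are worst-case results. The instances in Theorem 4.1 are very large, and the features in Proposition 5.1 are strongly dependent although uncorrelated. Corollary 5.1 concerns $\delta=0$ and population rewards, and does not cover finite samples resampled in every round. Our undecidability results also concern recovery with high probability. Whether almost-sure recovery is decidable remains open here.

## References

G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

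E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138, 1995.

T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7, 1977.

D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27, 2002.

D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.

G. Hooker, L. Mentch, and S. Zhou. Unrestricted permutation forces extrapolation. *Statistics and Computing*, 31, 2021.

Y. Le and X. Lin. Counterfactual advantage-guided Thompson sampling for high-dimensional feature selection. arXiv:2612.42752, 2026.

Y. Liu and V. Rockova. Variable selection via Thompson sampling. *Journal of the American Statistical Association*, 2021.

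M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

D. Russo. Simple Bayesian algorithms for best arm identification. *Conference on Learning Theory*, 2016.

E. (Y.) Wu. Limitations and opportunities of bandit algorithms for feature selection. Manuscript, n.d.

# Appendix

## A Proof for Proposition 3.1

We first record three facts that are used throughout. Every feature is played infinitely often almost surely, because between its plays its probability of entering a leader set is constant and positive.

Next, condition on the past and on the next round being a challenger round. Let $P_0$ be the law of the played set without redrawing. With redrawing, a pair $S\ne S'$ has probability $\Pi_t(S)\Pi_t(S')/(1-\Pi_t(S))$. Hence in both versions

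$$P(\cdot)\le\Lambda(t)P_0(\cdot).\tag{2}$$

Finally, once $S$ and $S'$ differ at $k$, redrawing places no condition on the other coordinates. For any event $B$ determined by those coordinates,

$$P(k\in S_{t+1},\,B)\le P_0(B).\tag{3}$$

Now work on the recovery event and fix $k\notin S^*$. The probability of a leader play of $k$ is $(1-\delta)q_k$, and all but an $o(1)$ fraction of it falls on $S^*\cup\{k\}$. By (2), challenger plays of $k$ on sets other than $\{k\}$ have probability $o(\Lambda q_k)$.

Without redrawing, a challenger play of $\{k\}$ has probability $(2\delta+o(1))q_k$. With redrawing, it has probability at least $(\delta-o(1))\Lambda q_k$, and $\Lambda\to\infty$.

Thus the success probability of $k$, given the past and given that $k$ is played, converges to the left side of the relevant inequality. By the martingale strong law, so does its success frequency. If this limit exceeded $1/2$, then $q_k\to1$, contradicting recovery. □

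## B Proof for Proposition 4.1

We drop the index $k$ and put $z=D/\sqrt N$, with $z=0$ if $N=0$. Let $Z_n$ be simple random walk. The Beta–binomial identity gives $q=P(Z_{N+1}\le D-1)$. Standard binomial tail bounds give absolute constants $c_0,C_0>0$ with

$$\min(q,1-q)\ge c_0e^{-C_0z^2},\qquad 1-q\le e^{-D^2/(2N+2)}\ \text{ if }D\ge0.\tag{4}$$

Cramér's theorem [Petrov, 1975, Chapter VIII] gives $P(Z_n\le-x\sqrt n)=\Phi(-x)\{1+O((1+x^3)/\sqrt n)\}$ for $0\le x\le n^{1/6}$. Together with the Berry–Esseen bound for $z\ge0$, this yields

$$q=\Phi(z)\{1+O(L^3/\sqrt N)\}\qquad(z\ge-L,\ 1\le L\le N^{1/7}).\tag{5}$$

On $(-\infty,0]$ we have $1/2\le(\log\Phi)'(u)\le1+|u|$. Hence, for $z\le0$,

$$|G(z)|\le2/\Phi(z),\qquad 1/\Phi(z)\le C(1+|z|)(1+|G(z)|).\tag{6}$$

For the second bound when $z\le-1$, integrate over $[z,z+1/|z|]$. For $z\ge0$ we have $0\le G(z)-z\le C$.

Stop at $\rho_k$, or earlier if $|\psi(t)|>2t$. Consider a round $s>t_0$ up to this stopping time, and evaluate $z,q,N,\Lambda$ just before it. By (5) and (6),

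$$z\ge-L\ \text{ with }L=C\sqrt{\log s},\qquad 1/q\le CL\,s^{0.525}.$$

The derivatives of $\psi$ satisfy

$$\partial_D\psi=\frac1{\Phi(z)},\qquad \partial_N\psi=\frac{G(z)-z/\Phi(z)}{2\sqrt N}=O\!\left(\frac{L}{\Phi(z)\sqrt N}\right).$$

A play with outcome $\xi=\pm1$ moves $(D,N)$ to $(D+\xi,N+1)$. Along this segment $z$ changes by $O(N^{-1/2})$, so $\Phi(z)$ changes by a factor $1+O(L/\sqrt N)$. With $I_s=\mathbf 1\{k\in S_s\}$, we obtain

$$\psi(s)-\psi(s-1)=I_s\xi_s/q+R_s,\qquad |R_s|\le\frac{CI_sL^3}{q\sqrt N}.$$

Define $Y_s=I_s\xi_s/q-v(S_s)$ in leader rounds. In challenger rounds, define $Y_s=\xi_s/q$ if $k$ is played with mean reward $1/2$, and $Y_s=0$ otherwise. Set $Y_s=R_s=0$ after stopping. The $Y_s$ are martingale differences, because $v(S)$ does not depend on whether $k\in S$.

By (2), $k$ is played with conditional probability at most $2\Lambda q$. Therefore

$$EY_s^2\le Cs^{0.54},\qquad E|R_s|\le Cs^{-0.46}.$$

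For $r=2^jt_0$, the inequalities of Doob and Markov show that both

$$\max_{t\le2r}\Big|\sum_{t_0<s\le t}Y_s\Big|\qquad\text{and}\qquad\sum_{t_0<s\le2r}|R_s|$$

are at most $r^{0.8}/3$, except with probability $Cr^{-0.06}$. Sum these probabilities over $j\ge0$.

Under the hypotheses, the increments of $\psi-U$ are $Y_s+R_s$. The claimed bound thus holds up to the stopping time once $t_0$ is large, and small $t_0$ is absorbed in $C$. Since $|U(t)|\le t$, the bound also excludes $|\psi(t)|>2t$. So the process stops only at $\rho_k$. □

We will need one further fact. Fix $\kappa$ by $C_0\kappa^2=0.005$, and call a reward with mean $1/2$ *fair*. The fair rewards of one feature, written as $\pm1$, form a simple random walk. Hoeffding's maximal inequality on dyadic ranges of $n$ and $t$ shows that

$$|Z_n|\le\kappa\sqrt{n\log t}\qquad\text{for all }t\ge t_0\text{ and }n\le t,\tag{7}$$

with probability tending to 1 as $t_0\to\infty$.

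**Lemma B.1 (Absorption)** *Let $n(t)$ be the number of leader rounds up to $t$. Consider the event that, from some round on, every leader play of $k$ succeeds and every challenger play of $k$ is fair. Almost surely on this event, $q_k\to1$, feature $k$ lies in all but finitely many leader sets, and $D_k(t)=n(t)+O(\sqrt{t\log t})$.*

Proof: By (7), eventually $z\ge-\kappa\sqrt{\log t}-O(1)$, so $q\ge t^{-0.01}$ by (4). Lévy's extension of the Borel–Cantelli lemma then gives at least $t^{0.98}$ leader plays by time $t$, for all large $t$. Hence eventually $D\ge t^{0.9}$, and $1-q$ is summable by (4). Borel–Cantelli and (7) finish the proof. □

## C Proof for Theorem 4.1

Constants in this appendix may depend on the machine and on $\delta$. They do not depend on the parameters $t_0$ and $M$ introduced below, or on the step of the computation.

### C.1 Encoding the machine

We build a directed graph in which each edge has a *type* $\Gamma\subseteq\{1,2,3,4\}$. A *long run* is a path of 400 edges of type $\{1,2,3,4\}$. Each instruction has an entry node, and all other nodes below are distinct. The graph consists of the following *blocks*.

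- The start block leaves a start node by a long run. An edge of type $\{2,4\}$ then leads to the entry of the first instruction.
- The block of a non-halting instruction begins with two edges of type $\{1,3\}$, a long run, and two edges of type $\{2,4\}$.
  - An increment of $c_i$ continues to the entry of $I'$ by two edges of type $\{2i-1\}$.
  - A test of $c_i$ has now reached a *branch node*, with two outgoing edges of type $\emptyset$. The *zero edge* ends at the entry of $I'$. The *nonzero edge* is followed by two edges of type $\{2i\}$, ending at the entry of $I''$.
- The halting block is one edge of type $\emptyset$, ending at a terminal node $u^*$.

Create a feature $(u,\ell)$, called a *site*, for every node $u$ and every $\ell\in\{1,2,3,4\}$. We say that token $\ell$ is at $u$ when this site is absent. Create two further features $\zeta_1,\zeta_2$, called *comparators*.

For each edge $u\to u'$, define the *resting states*

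$$V_\ell=\{(u',j):j\le\ell\}\cup\{(u,j):j>\ell\},\qquad 0\le\ell\le4.$$

For $1\le\ell\le4$, the *transfer state* $V_{\ell-1}\cup V_\ell$ has *source* $(u,\ell)$ and *target* $(u',\ell)$. Write $P_u=\{(u,1),\dots,(u,4)\}$.

In each state $A$, assign velocities $w_k(A)$ to the sites and comparators as follows. All unspecified velocities are zero.

- The target of $V_{\ell-1}\cup V_\ell$ has velocity $-1$, both there and in $V_{\ell-1}$. If $\ell=1$ and the edge leaves a branch node, this applies only when $\zeta_i$ selects the edge. It selects the nonzero edge if it is in the played set, and the zero edge otherwise.
- The source has velocity $1/2$ if $\ell\in\Gamma$ and velocity $1$ otherwise, both in the transfer state and in $V_\ell$.
- In a transfer state, all sites outside the state have velocity 1. If $\ell\in\Gamma$, then $\zeta_{\lceil\ell/2\rceil}$ has velocity $1/2$ for odd $\ell$ and $-1/2$ for even $\ell$.
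- In $P_{u^*}$, the site $(u^*,1)$ and all sites outside the state have velocity 1.

A resting state has exactly one site of each index $\ell$. So the only resting states inside $V_{\ell-1}\cup V_\ell$ are $V_{\ell-1}$ and $V_\ell$. It follows that

$$w_k(A)=w_k(A\cup\{k\})\quad\text{whenever both sets are states.}\tag{8}$$

Now let $S$ be any set of features, and let $A$ be its set of absent sites. A site $k\in S$ has velocity $w_k(A)$ if $A$ is a state, velocity $w_k(A\cup\{k\})$ if that set is a state, and velocity 1 otherwise. A comparator $k\in S$ has velocity $w_k(A)$ if $A$ is a state, and velocity 1 otherwise.

### C.2 The table

The *machine features* are the sites, the comparators, and two *coins* $a,a'$. We add the following features.

- *Anchors* distinguish leader sets from challenger sets. There is one anchor if $\delta=0$, and there are two otherwise.
- A *decoy*, present only if $\delta>0$, keeps $\Lambda$ small.
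- A set $H$ of *guards* prevents $S^*$ from appearing during start-up. Choose its size so that $2^{4-|H|}/(1-\delta)\le0.001$.
- A set $J$ of $M$ noise features serves as a timer.

The true set $S^*$ consists of all features outside $J$. Call a set *regular* if it contains all the anchors. Put

$$r_0=t_0,\qquad r_1=t_0^2,\qquad r_2=\lceil40/(1-\delta)\rceil t_0^2,\qquad\theta_i=1/(3r_i).$$

The *stage* of $S$ is the number of $i\in\{0,1,2\}$ with $|S\cap J|/M<\theta_i$. Each feature's reward is given by the first rule that applies to it.

**(R1)** Noise features are never rewarded. Anchors are always rewarded.

**(R2)** Every true feature is rewarded if $S\supseteq S^*$. The same holds if $S$ is regular, has stage 3 and contains all sites.

**(R3)** Guards are rewarded exactly in stage 3. The decoy's reward is fair.

**(R4)** On irregular sets, machine features get fair rewards if $\delta>0$, and reward 0 if $\delta=0$.

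**(R5)** Both coins are rewarded in stage 0. In later stages, $a$ is rewarded exactly when $a'\in S$, and $a'$ exactly when $a\notin S$.

**(R6)** Sites and comparators are rewarded in stages 0, 1 and 2, except that the four sites of the start node get reward 0 in stage 2. For stage 3, number the four inclusion patterns of the coins $1,\dots,4$. A feature of velocity $w$ is rewarded exactly when the pattern number is at most $2(1+w)$.

In the last rule, the signed reward averaged over the four patterns equals $w$.

We check Assumption 1. Its first two parts follow from (R1) and (R2). A stable set omits $J$ and contains the anchors, so it is regular and has stage 3. If it omitted a site, (R5) would force both $a\in S\Leftrightarrow a'\in S$ and $a'\in S\Leftrightarrow a\notin S$, which is impossible. So it contains all sites, and (R2) forces $S=S^*$.

When $\delta=0$, the table is binary, and the anchor serves as $o$ in Proposition 5.1.

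### C.3 A good event

**Lemma C.1 (Timer)** *Fix $t_0$. For all large $M$, with probability at least 0.998, there are times $T_i\in[r_i,6r_i]$, $i=0,1,2$, with the following properties, where $T_{-1}=0$ and $T_3=\infty$.*

1. *Leader sets played in $(T_{i-1},T_i]$ have stage $i$.*
2. *All sets played up to $T_i$ have stage at most $i$.*
3. *Up to $T_2$, no redraw occurs and no played set contains $H$.*

Proof: A feature that has never been rewarded has $q=2^{-N-1}$. Each play halves $2^{-N-1}$, and a play has probability at least $(1-\delta)q$. Summing the expected decrements gives

$$E\sum_t q(t)^2\,\mathbf 1\{\text{not rewarded up to }t\}\le\frac1{1-\delta}.\tag{9}$$

A redraw in round $t$ has probability at most $(1-2^{-t})^M$. As $M\to\infty$, we may therefore ignore redraws during the first $100r_2$ rounds.

Given the types of these rounds, the noise features evolve as independent copies of one chain. Each is played with probability between $q$ and $2q$. Let $\bar q_t$ be the mean of $q$ just before round $t$. By Jensen's inequality, $\bar q_{t+1}\le\bar q_t-\bar q_t^2/2$. The mean of $1/q$ grows by at most 2 per round. Hence

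$$1/(2t)\le\bar q_t\le2/t.$$

Each $\bar q_t$ is a dyadic rational, so it differs from every $\theta_i$. Let $T_i$ be the last $t$ with $\bar q_t>\theta_i$. Then $T_i\in[r_i,6r_i]$.

As $M\to\infty$, the fraction $|S_t\cap J|/M$ converges in probability to $\bar q_t$ in leader rounds, and to a limit of at least $\bar q_t$ in challenger rounds. This proves parts 1 and 2 up to time $100r_2$.

Let $Q(t)$ be the average of $q_j(t)$ over $J$. It is nonincreasing, and $Q(100r_2)\le\theta_2/10$ with probability tending to 1. After that time, Chernoff's bound shows that a leader set has stage below 3 with conditional probability at most

$$(eQ/\theta_2)^{\theta_2M}\le(e/10)^{\theta_2M-2}(eQ/\theta_2)^2.$$

By (9), the expected sum of these bounds tends to zero as $M\to\infty$.

Finally, up to $T_2$, guards go unrewarded until a set containing $H$ is played. Fix two guards $h,h'$. In each round before that happens, such a set has conditional probability at most $4q_hq_{h'}2^{2-|H|}$. By (9), the total is at most $2^{4-|H|}/(1-\delta)\le0.001$. □

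We intersect the event of Lemma C.1 with the following events, each required for all $t\ge t_0$.

**(G1)** We have $n(t)\ge(1-\delta)t/2$. The set $S_{t+1}$ is regular exactly when the round is a leader round.

**(G2)** Inequality (7) holds for every machine feature and for the decoy.

**(G3)** A leader set $S_{t+1}$ contains every machine feature with $D_k(t)\ge t^{0.8}$.

**(G4)** Call a machine feature *unlikely* in round $t+1$ if $q_k(t)\le t^{-0.35}$. No leader set after $t_0$ contains three unlikely features. At most $t^{0.8}$ leader sets in $(t_0,t]$ contain any.

**(G5)** The implication in Proposition 4.1 holds for every machine feature.

**(G6)** For every machine feature, both $D_k(t_0)$ and $U_k(t_0)$ are within $t_0^{0.6}$ of $n(t_0)$.

The probabilities of (G1)–(G5) tend to 1 as $t_0\to\infty$, uniformly in $M$. For (G1), use Hoeffding's inequality and the bound $E(1-q(t))\le(1-(1-\delta)/4)^t$ for an anchor. By (3), a challenger set contains both anchors with conditional probability at most $2(1-q)$. For (G3), use (4). For (G4), use $\sum t^{-1.05}<\infty$ and Markov's inequality at dyadic times, since the expected count is $O(t^{0.65})$.

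For (G6), consider the chain on anchors and machine features that follows the stage-0 rules, with no redrawing and without (R2). It does not depend on $t_0$ or $M$. Its leader sets are eventually regular and its challenger sets are eventually irregular. By Lemma B.1, it satisfies (G6) with probability tending to 1. On the event of Lemma C.1, it coincides with the actual process up to $t_0$.

Choose $t_0$ large, and then $M$ large, so that the intersection has probability at least 0.99. These choices are computable. The tail bounds above and the lower bounds on $t_0$ needed below are explicit. The remaining probabilities concern finitely many rounds and are rational, so suitable values can be found by search. From now on we work on this event.

### C.4 Start-up and averaging

Call a machine feature *in* at time $t$ if $U_k(t)\ge t^{0.9}$, and *out* if $U_k(t)\le-t^{0.9}$. Let $\rho$ be the first $t\ge t_0$ at which one of the following fails.

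**(I1)** Every machine feature has $N_k(t)\ge t^{0.95}$.

**(I2)** $\Lambda(t)\le t^{0.01}$.

**(I3)** If $t\ge T_2$, at least three sites are out.

We describe the process up to and including time $\rho$. The description will show that none of these conditions can fail while the machine is running.

By (G1), (G5) and (G6), every machine feature has $|\psi_k-U_k|\le t^{0.8}$ on $[t_0,\rho]$. Together with (5), (6) and the bound on $G(z)-z$, this gives

$$|D_k-U_k^+|\le2t^{0.8},\qquad q_k\le\frac{C\sqrt{N_k}}{|\psi_k|}\le t^{-0.35}\ \text{ if $k$ is out}.\tag{10}$$

So a feature that is in belongs to the next set if that round is a leader round. A feature that is out is unlikely.

Rule (R2) applies to no set played up to $\rho$. Up to $T_2$ this follows from Lemma C.1, and afterwards from (G1), (G4) and (I3). The decoy has therefore received only fair rewards. By (4) and (G2), its $\min(q,1-q)$ is at least $t^{-0.01}$. Hence (I2) does not fail at $\rho$.

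**Lemma C.2 (Balanced coins)** *For $T_0\le t\le\rho$, each coin pattern occurs in $n(t)/4+O(t_0+t^{0.8})$ of the leader rounds up to $t$.*

Proof: Let $\sigma,\sigma'\in\{-1,1\}$ record the presence of $a,a'$. All sums below run over the leader rounds in $(T_0,t]$, and $\approx$ means equality up to $O(t_0+t^{0.8})$. By (R5) and (G2),

$$U_a\approx\sum\sigma',\qquad 2D_a\approx\sum(1+\sigma)\sigma',$$

$$U_{a'}\approx-\sum\sigma,\qquad 2D_{a'}\approx-\sum(1+\sigma')\sigma.$$

By (10), $|U|=2U^+-U\approx2D-U$. Hence $|U_a|\approx\sum\sigma\sigma'$ and $|U_{a'}|\approx-\sum\sigma\sigma'$. Both left sides are nonnegative, so both are $\approx0$. It follows that $\sum\sigma$, $\sum\sigma'$ and $\sum\sigma\sigma'$ are all $\approx0$, which is the claim. □

By Lemma C.2 and (G6), each coin has $N(t)\ge ct$ for a constant $c>0$. So the coins satisfy (I1).

For $t_0\le t\le T_1$, every site and comparator has $U_k=n(t)+O(t_0^{0.6})$, and thus $N_k\ge ct$ by (10). This gives (I1) up to any fixed multiple of $t_0^2$, and in particular up to $T_2$.

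Put $x=n(T_2)-2n(T_1)$. Since $n(T_2)\ge20r_1\ge3n(T_1)$, we have $x\asymp t_0^2$ and $x\le n(T_2)\le3x$. At time $T_2$, the four start sites have $U_k=-x+O(t_0)$. All other sites and both comparators have $U_k=n(T_2)+O(t_0)$.

**Lemma C.3 (Averaging)** *Let $T_2\le s<s'\le\min(\rho,\bar t)$ and $E=\bar t^{\,0.9}$, and let $A$ be a state. Suppose that throughout $[s,s')$, the sites in $A$ have $U\le-E$ and all other sites have $U\ge E$. If the velocities in $A$ depend on a comparator, suppose that it has $|U|\ge E$, and let its sign determine the selected edge. Then every site and comparator satisfies*

$$U_k(s')-U_k(s)=(n(s')-n(s))\,w_k(A)+O(E).$$

*If the hypothesis is waived for one site, the conclusion still holds for that site.*

Proof: By (10), (G3) and (G4), all but $\bar t^{\,0.8}$ of these leader sets have absent sites exactly $A$, with the relevant comparator as prescribed. By (8) and (R6), $v_k$ is then a function of the coin pattern with average $w_k(A)$. Apply Lemma C.2 at $s$ and $s'$, noting that $t_0\le\sqrt{\bar t}$. The last statement holds because $v_k(S)$ does not depend on whether $k\in S$. □

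### C.5 The simulation

**The ideal motion.** In the *ideal motion*, $U$ moves with velocity $w(A)$, and time is measured in leader rounds. At a branch, the sign of $U_{\zeta_i}$ selects the edge. In each state exactly one site moves towards zero. When it arrives, the current *phase* ends and the motion passes to the adjacent state.

In a resting state, let the *depth* $X_\ell$ be the value of $-U$ at the site of token $\ell$. Its next transfer lasts $2X_\ell$ if $\ell\in\Gamma$, and $X_\ell$ otherwise. This duration becomes the new depth. So an edge doubles exactly the depths listed in its type. The comparator velocities are chosen so that

$$\Delta_i=U_{\zeta_i}-(X_{2i-1}-X_{2i})$$

has the same value in all resting states.

Let the *nominal depth* $\hat X_\ell$ be $x$ times 2 raised to the number of doublings of token $\ell$ so far. As long as the correct branches are taken, at each entry node

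$$\hat X_{2i-1}/\hat X_{2i}=4^{c_i}/2.\tag{11}$$

Number the executed blocks $m=0,1,\dots$, and put

$$\mu_m=2^{400m}x,\qquad\bar\mu_m=2^{404m}x\le\mu_m^{1.01}.$$

Each non-halting block doubles each depth between 400 and 404 times. So the nominal depths at the start of block $m$ lie in $[\mu_m,\bar\mu_m]$. Block 0 starts at $T_2$, and a non-halting block ends when its last source reaches $U=0$.

**Lemma C.4 (Induction over blocks)** *The process executes the machine's blocks in the correct order, and (I1)–(I3) hold throughout. At the start of block $m$:*

1. *each $X_\ell/\hat X_\ell$ lies in $[0.99,1.01]$;*
2. *all other sites have $\mu_m/2\le U\le3000\bar\mu_m$, except for the source that has just reached zero;*
3. *$|\Delta_i|\le\mu_m/100$ if $m\ge1$.*

Proof: The case $m=0$ follows from Section C.4. Assume the three statements for block $m$. We first follow the ideal motion from the actual starting point, and then compare it with the process.

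*Lower bounds.* Every transfer lasts at least $0.99\mu_m$ and raises all present sites by its duration. A resting phase lasts as long as the value of its target, which is at least $\mu_m/2$. Meanwhile the previous source rises at speed at least $1/2$. Therefore, whenever one site crosses zero, every other site has $|U|\ge\mu_m/4$. The same holds at the end of the terminal phase.

*Comparators.* At a branch node, (11) and statements 1 and 3 give $U_{\zeta_i}\le-\mu_m/2$ if $c_i=0$, and $U_{\zeta_i}\ge\mu_m/2$ otherwise. The comparator has velocity zero along the outgoing edge, so the correct edge is taken.

During the long run, both comparators have $U\ge\mu_m/4$. For $m\ge1$, this holds because the first two edges of the block raise the ratios (11) to at least 2. For $m=0$, it holds because $\Delta_i\ge x/2$ and the initial depths differ by $O(t_0)$.

*Upper bounds.* Let $B$ be the largest value of $U$ among the sites. A block has at most $4\cdot407$ transfers, and each raises $B$ by at most $1.01\bar\mu_{m+1}$.

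A nonterminal resting phase lasts at most $B$, and it raises only the sources of incoming transfers. The source just used starts from zero. So $B$ can increase in such a phase only at a node with several incoming edges, where it at most doubles. Only entry nodes have several incoming edges. Throughout the block we thus have

$$B\le6000\bar\mu_m+1700\bar\mu_{m+1}\le2000\bar\mu_{m+1}.$$

It follows that the block lasts $O(\bar\mu_m)$ leader rounds. By (G1), there is a constant $C_1$ such that $\bar t_m=C_1\bar\mu_m$ rounds contain at least twice as many leader rounds as these bounds allow for start-up and blocks $0,\dots,m$ together.

*Comparison with the process.* Put $E=\bar t_m^{\,0.9}=O(\mu_m^{0.91})$. Choose a constant $C_2$ so that $C_2E$ exceeds $E$ by more than twice the error in Lemma C.3.

Suppose that all sites are at least $C_2E$ from zero, with the signs of the current state. Only one site has a velocity towards zero. So Lemma C.3 applies until that site comes within $C_2E$ of zero.

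By the last statement of that lemma, the site then reaches $C_2E$ on the other side within $O(E)$ leader rounds, because its speed is at least $1/2$. In that time every coordinate moves by $O(E)$. The other sites stay at least $\mu_m/4-O(E)$ from zero, so the hypotheses of the lemma remain valid. The same argument moves a source that starts the block at zero up to $C_2E$.

Each phase therefore agrees with the ideal phase up to $O(E)$, in both duration and displacement. An ideal phase is a linear map of its starting point with bounded coefficients, and a block has boundedly many phases. So the entire block agrees with the ideal motion up to $O(E)$, and it ends before $\bar t_m$.

*The conditions defining $\rho$.* This comparison is valid through time $\rho$. At every such time, three tokens are not in transit and have $U\le-\mu_m/2$. This gives (I3).

For $m\ge1$, every site and comparator was in during at least $\mu_{m-1}/2$ leader rounds of the preceding long run. Hence $N_k\ge\mu_{m-1}/2\ge\bar t_m^{\,0.95}$, because $0.95\cdot1.01<1$. This gives (I1). For $m=0$, it follows from Section C.4, since $\bar t_0=O(t_0^2)$. So $\rho$ does not occur during the block.

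*Closing the induction.* Suppose that the block is non-halting. It changes each $X_\ell/\hat X_\ell$ by a factor $1+O(\mu_m^{-0.09})$. These errors sum over all blocks to $O(x^{-0.09})$, and the initial relative error is $O(t_0/x)$. This gives statement 1 for large $t_0$.

The last transfer lasts at least $0.9\mu_{m+1}$ and raises all present sites. Together with the bound on $B$, this gives statement 2. Finally,

$$|\Delta_i|\le4x+\sum_{j\le m}O(\mu_j^{0.91})\le\mu_{m+1}/100,$$

which is statement 3. □

### C.6 Conclusion

If the machine never halts, then $\rho=\infty$. By (I3) and (10), $\Pi_t(S^*)\le t^{-1.05}$ for all $t\ge T_2$. The tokens move forever, so $\hat S_t$ changes infinitely often.

Suppose instead that the machine halts after $m$ steps. The process reaches $P_{u^*}$, where the site $(u^*,1)$ rises. Let $\tau$ be the time at which its crossing of zero is complete, and put $F=P_{u^*}\setminus\{(u^*,1)\}$. At time $\tau$, the sites of $F$ are out and all other sites are in. In particular $\hat S_\tau\ne S^*$, and $\tau\ge2^m$.

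The only state of size at most 4 that contains $F$ is $P_{u^*}$. Therefore, on a regular set of stage 3 whose absent sites all lie in $F$, every present site is rewarded. By induction on $t\ge\tau$, using (G1)–(G3), each site outside $F$ belongs to every later leader set and satisfies

$$D_k(t)\ge\tau^{0.9}/2+n(t)-n(\tau)-2\kappa\sqrt{t\log t}\ge t^{0.8}.$$

For the last inequality, use the first term if $t\le4\tau/(1-\delta)$, and use $n(t)-n(\tau)\ge(1-\delta)t/4$ otherwise.

Lemma B.1 now applies to the sites of $F$. So eventually every leader set contains all sites, and (R2) applies to it. Lemma B.1 then gives $q_k\to1$ for the comparators, the coins and the decoy. By (R1), $q_k\to1$ for the anchors and $q_j\to0$ for $j\in J$.

It remains to treat the guards. By (3) and Chernoff's bound, a given guard is played in a challenger set of stage below 3 with conditional probability at most $(2eQ/\theta_2)^{\theta_2M}$. By (9), these probabilities are almost surely summable. So eventually every play of a guard succeeds, and its $q_k$ tends to 1. Hence $\Pi_t(S^*)\to1$. □

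## D Proof for Proposition 5.1

For $z\in\{0,1\}^S$, put $F_S(z)=4p_k(S)$ if $z$ has exactly one entry equal to 1 and that entry is at some $k\ne o$. Put $F_S(z)=0$ otherwise.

For each $S\not\supseteq S^*$ and each nonconstant $z\in\{0,1\}^S$, introduce a new symbol $[S,z]$. Let $u^{S,z}$ be the vector that equals $z$ on $S$ and equals this symbol elsewhere. Let $\Omega$ consist of these vectors together with $\{0,1\}^K$.

We define $g:\Omega\to\mathbb Q$. On binary vectors, put $g(u)=F_{S^*}(u_{S^*})$. Choose the remaining values $g(u^{S,z})$, in decreasing order of $|S|$, so that

$$\text{the average of }g\text{ over }\{u\in\Omega:u_S=z\}\text{ equals }F_S(z).\tag{12}$$

This is possible because every other vector in the average is either binary or of the form $u^{S',z'}$ with $S'\supsetneq S$. The function $g$ depends only on $u_{S^*}$, since $u^{S,z}$ displays its identifying symbol at some coordinate of $S^*$.

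Fix a small rational $\gamma>0$. With probability $1-\gamma$, let $u=(c,\dots,c)$ for a fair bit $c$. Otherwise, draw $u$ uniformly from $\Omega$. Let $\eta$ and $\epsilon$ be fair signs, independent of each other and of $u$, and put

$$y=\eta+g(u)+\epsilon.$$

Encode $u_k$ for $k\ne o$, and $(u_o,\eta)$ for $k=o$, injectively as a positive integer. Multiply each code by its own independent fair sign to obtain $x_k$. The features are then pairwise uncorrelated.

The regression function depends only on $\mathbf x_{S^*}$. It depends on $x_o$ through $\eta$. For any other $k\in S^*$, it changes when $u_k$ is flipped at $u=0$. This proves parts 1 and 2.

For part 3, note that on the support,

$$f_S=\eta\,\mathbf 1\{o\in S\}+g_S(u_S),\qquad g_S=E[g(u)\mid u_S].$$

For binary $z$, the value $g_S(z)$ is as follows.

- If $z$ is constant, it is $O(\gamma)$, because $g$ vanishes on the two constant binary vectors.
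- If $z$ is nonconstant and $S\not\supseteq S^*$, it is $F_S(z)$, by (12).
- If $S\supseteq S^*$, it is $F_{S^*}(z_{S^*})$.

Let $\gamma\to0$. The function $g$ does not depend on $\gamma$, so $\operatorname{Var}y\to2$. In (1), up to an error $O(\gamma)$, we may assume that both the observation and its independent copy come from constant vectors, with bits $c$ and $\tilde c$. The permuted vector is then binary, so it lies in the support.

If $o\notin S$, then $F_S\equiv0$, and $\mathrm{PI}_k(S)\to0$.

If $o\in S$ and $k\ne o$, the limiting change in $f_S$ is nonzero only when $(c,\tilde c)=(0,1)$. This case has probability $1/4$, and the change equals $4p_k(S)$. Thus $\mathrm{PI}_k(S)\to2p_k(S)$.

If $k=o$, the change includes the centered term $\tilde\eta-\eta$, which is independent of the rest and has variance 2. Thus $\liminf\mathrm{PI}_o(S)\ge1$.

There are finitely many pairs $(k,S)$, so part 3 holds for all sufficiently small $\gamma$. All the quantities involved are rational, so such a $\gamma$ can be found by search. □
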